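\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=150mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\eps}{\varepsilon}

\title{Sharp error bounds for HJB equations in finite horizon control problems with Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy of semi-Lagrangian schemes for finite horizon optimal control when the dynamics and the costs are only Lipschitz continuous, so that the value function need not be semiconcave. We bound the maximum norm error by an explicit function of the modulus of convexity of the Hamiltonian, taken on a ball that contains the gradient of the value function. For uniformly convex Hamiltonians and $\dt=O(\dx)$ this gives order $2/3$ in place of the classical $1/2$. The bound is attained, up to constants and an arbitrarily small enlargement of the ball, for every system in which state and control enter additively and whose velocities satisfy a non-resonance condition. In particular, the classical scheme is not of first order under Lipschitz hypotheses. First order is recovered by a monotone scheme that interpolates only at time intervals $\sqrt{\dx}$, for control-affine problems with a strongly convex $C^{1,1}$ control cost and a uniformly convex Hamiltonian. The method also shows that fast marching with a positive Lipschitz speed has order $2/3$, and that this exponent is sharp.
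\end{abstract}

\section{Introduction}

The value function of an optimal control problem solves a Hamilton--Jacobi--Bellman (HJB) equation \cite{BC}, and semi-Lagrangian (SL) schemes \cite{FF} are a standard way to compute it. The usual hypothesis of the theory is that the data are Lipschitz continuous. It covers distance penalties, $\ell^1$ tracking costs and coefficients interpolated from tables. Under this hypothesis the classical error estimates have order $1/2$, both for finite differences \cite{CL} and for SL schemes \cite{FG}. Computations often do better.

Alla and Mayer \cite{AM}, following de Frutos and Novo \cite{DN}, proposed to explain this by a bound $C(\dt+\dx+M_u)$ for Lipschitz data, where $M_u$ is the oscillation of the control over a time step. A related bound, whose constant depends on the difference quotients of the computed controls, is stated in \cite{DN2}. Other improvements of the square root rate rest on second order estimates. Chaintron and Daudin \cite{CD} obtain the vanishing viscosity rate $\eps|\log\eps|$ for uniformly convex Hamiltonians with two bounded derivatives in the state; see also Cirant and Goffi \cite{CG}. Basti and Camilli \cite{BaC} use semiconcavity to prove first order $L^1$ estimates for numerical schemes.

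This paper asks what is true for Lipschitz data. We attach to the Hamiltonian a rate function $R$, with $c\eps^{2/3}\le R(\eps)\le C\eps^{1/2}$, defined by its modulus of convexity on a ball containing $\nabla v$. We prove the following results.
\begin{enumerate}
\item The error of the SL scheme is at most $CR(\max\{\dt,\dx\})$, with no assumption on the controls (Theorem \ref{th:main}). If the Hamiltonian is uniformly convex on the ball, the order is $2/3$.
\item For dynamics $a(x,t)+f_0(u)$ and running costs $g_0(u)+\ell(x,t)$, this is the worst-case error over Lipschitz state costs and final costs (Theorem \ref{th:low}). The statement is for uniform grids with a non-resonant Courant number, and allows an arbitrarily small enlargement of the ball. Moreover, a fixed problem with Lipschitz optimal controls has error of order $\dx^{2/3}$ on an open set. Hence the bound of \cite{AM} does not hold as stated.
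\item A linear bound does hold for a simple monotone variant, in which the control is frozen over about $\dx^{-1/2}$ Euler steps between two interpolations (Corollary \ref{cor}). This requires control-affine dynamics, a strongly convex $C^{1,1}$ control cost and a uniformly convex Hamiltonian. The dependence on the state remains merely Lipschitz.
\item The fast marching method \cite{Ts,Se}, on a bounded domain with zero boundary data and positive Lipschitz speed, has order $2/3$, and the exponent is sharp (Theorem \ref{th:fm}).
\end{enumerate}
To our knowledge, no order above $1/2$ was established in these classes for the classical schemes with $\dt$ proportional to $\dx$. For the square root rate in the eikonal case see \cite{DE}.

The proofs view interpolation as a centred random jump, as in \cite{KD,DL}. The main step turns a path of the resulting Markov chain into a Lipschitz curve by averaging its \emph{future} jumps. The change of velocity is then centred given the present state and control, so it has no first order cost, and no derivative in the state is needed. The opposite inequality uses a deformation of trajectories familiar from semiconcavity theory \cite{CS,CC}. We also use the duality between moduli of convexity and smoothness \cite{Li}. The exponent $2/3$ is the familiar Airy scale of the operator $-\eps^2\partial_x^2+|x|$. Long steps and second order accuracy of piecewise constant controls are known ideas for smooth data; see \cite{FF,Ve} and, for graph methods, \cite{BDW}.

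Section \ref{sec:2} introduces the problem and the schemes. Section \ref{sec:3} proves the error estimates. Section \ref{sec:4} contains the lower bounds and the test problems, and Section \ref{sec:5} concludes.

\section{Optimal control problem}\label{sec:2}

Let $U$ be a compact subset of a Euclidean space. For a measurable control $u:[t,T]\to U$, let $y$ solve
\[
\dot y(s)=f(y(s),s,u(s)),\qquad y(t)=x\in\R^d .
\]
The value function is
\[
v(x,t)=\inf_u\Big\{\int_t^T g(y(s),s,u(s))\,ds+\psi(y(T))\Big\},\qquad 0\le t\le T.
\]
Under the hypotheses of Section \ref{sec:3}, it satisfies the Dynamic Programming Principle (DPP), is locally Lipschitz, and solves
\begin{equation}\label{eq:HJB}
-v_t+H(x,t,\nabla v)=0,\qquad H(x,t,p)=\max_{u\in U}\{-f(x,t,u)\cdot p-g(x,t,u)\},
\end{equation}
in the viscosity sense and almost everywhere \cite{BC}.

\paragraph{Time discretization.}
Let $\dt=T/N$ and $t_n=n\dt$. We divide each step into $m\ge1$ substeps of length $k=\dt/m$. Given $x$ and $u\in U$, set $y_0=x$, $y_{i+1}=y_i+kf(y_i,t_n+ik,u)$ and
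\[
Y_n(x,u)=y_m,\qquad G_n(x,u)=k\sum_{i=0}^{m-1}g(y_i,t_n+ik,u).
\]
The classical choice is $m=1$, for which $Y_n=x+\dt f$ and $G_n=\dt\, g$.

\paragraph{Space discretization.}
Take a locally finite mesh of $\R^d$ with nodes $x_i$ and size $\dx$. Let $\mathbf I[\phi](x)=\sum_i\mu_i(x)\phi(x_i)$ be an interpolation operator with continuous weights, finitely many of which are nonzero near each point. The scheme is
\begin{equation}\label{eq:SL}
\left\{\begin{aligned}
V(x_i,t_n)&=\min_{u\in U}\big\{G_n(x_i,u)+\mathbf I[V(\cdot,t_{n+1})](Y_n(x_i,u))\big\},\\
V(x_i,T)&=\psi(x_i).
\end{aligned}\right.
\end{equation}
The norm $\|v-V\|_\infty$ is the supremum over nodes and grid times. We assume $\dt,\dx\le1$ and write
\[
h=\max\{\dt,\dx\},\qquad \eps=\dx^2/h .
\]

\begin{remark}
For bounded costs, a discount factor $\lambda$ is included by replacing $g$ and $\psi$ with $e^{-\lambda t}g$ and $e^{-\lambda T}\psi$. Using $1-\lambda\dt$ instead of $e^{-\lambda\dt}$ in the classical scheme changes its solution by $O(\dt)$.
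\end{remark}

\paragraph{The classical estimate.}
For $m=1$ and bounded Lipschitz data, the estimate of \cite{FG}, as recalled in \cite{AM}, is $\|v-V\|_\infty\le C(\sqrt{\dt}+\dx/\sqrt{\dt})$. We will not use it.

\section{Error estimates}\label{sec:3}

The following hypotheses are in force throughout this section.
\begin{itemize}
\item[(H$_1$)] $f$ is continuous, bounded by $M_f$, and $L_f$-Lipschitz in $(x,t)$ for each $u$.
\item[(H$_2$)] $g$ is continuous, and $L_g$-Lipschitz in $(x,t)$ for each $u$.
\item[(H$_3$)] $\psi$ is $L_\psi$-Lipschitz.
\item[(H$_4$)] $\mu_i\ge0$, $\sum_i\mu_i(x)=1$, $\sum_i\mu_i(x)x_i=x$, and
\[
\sum_i\mu_i(x)|x_i-x|^2\le C_0\,\dx\,\min\big\{\dx,\ \min_i|x-x_i|\big\}.
\]
\end{itemize}
Hypothesis (H$_4$) holds for multilinear interpolation on uniform grids and for piecewise linear interpolation on conforming shape-regular triangulations. Two further hypotheses are used only where stated.
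\begin{itemize}
\item[(H$_5$)] The set $\{(f(x,t,u),\gamma):u\in U,\ \gamma\ge g(x,t,u)\}$ is convex for each $(x,t)$.
\item[(H$_6$)] $U$ is convex and $f=a(x,t)+B(x,t)u$, with $a$ and $B$ bounded and Lipschitz. The cost $g$ is strongly convex in $u$, uniformly in $(x,t)$, and $\nabla_ug$ is Lipschitz in all variables.
\end{itemize}

Fix $P>0$ such that every $v(\cdot,t)$ is $P$-Lipschitz. By Gronwall's lemma, any $P\ge e^{L_fT}(L_\psi+TL_g)$ will do. Positive constants $C,c$ may change from line to line. In this section they depend only on $d,T,P$ and the constants in the hypotheses.

\paragraph{The rate function.}
Write $D_q\phi(p)=\frac12\phi(p+q)+\frac12\phi(p-q)-\phi(p)$. For integers $j\ge1$,
\begin{equation}\label{eq:sum}
D_{jq}\phi(p)=\sum_{|i|<j}(j-|i|)\,D_q\phi(p+iq),
\end{equation}
and the weights add up to $j^2$. The modulus of convexity of $H$ is
\[
\delta(\rho)=\inf\big\{D_q[H(x,t,\cdot)](p):\ x\in\R^d,\ t\in[0,T],\ |p\pm q|\le P,\ |q|=\rho\big\}
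\]
for $0\le\rho\le P$. For $0<\alpha\le1$ we define
\begin{equation}\label{eq:R}
\rho(\alpha)=\sup\{\rho\in[0,P]:\delta(\rho)\le\sqrt{\alpha\rho}\},\qquad R(\alpha)=\sqrt{\alpha\,\rho(\alpha)} .
\end{equation}
The function $R$ is nondecreasing. Since $H$ is convex in $p$, so is $\delta(\rho)/\rho$ nondecreasing. We have $\delta(\rho)\le M_f\rho$, and \eqref{eq:sum} with $j=\lfloor P/\rho\rfloor$ improves this to $\delta(\rho)\le 2M_f\rho^2/P$. Hence
\begin{equation}\label{eq:range}
c\,\alpha^{2/3}\le R(\alpha)\le\sqrt{P\alpha}.
\end{equation}
The definition gives the following cases directly:
\begin{itemize}
\item if $\delta$ vanishes at some $\rho>0$, then $R(\alpha)\ge c\sqrt\alpha$;
\item if $\delta>0$ on $(0,P]$, then $R(\alpha)=o(\sqrt\alpha)$;
\item if $\delta(\rho)\ge c\rho^\gamma$ with $\gamma\ge2$, then $R(\alpha)\le C\alpha^{\gamma/(2\gamma-1)}$.
\end{itemize}
We call $H$ \emph{uniformly convex} in the case $\gamma=2$. This holds under (H$_6$) when $BB^\top\ge cI$ and the maximizer in \eqref{eq:HJB} is interior to $U$ for $|p|\le P$.

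Let $\tau(\alpha)$ be the smallest multiple of $\dt$ that is at least $\rho(\alpha)$. Then
\begin{equation}\label{eq:tau}
R(\alpha)\le\sqrt{\alpha\,\tau(\alpha)}\le R(\alpha)+\sqrt{\alpha\dt}.
\end{equation}

\paragraph{The discrete control problem.}
Start from a node $X_n=x$. At time $t_j$ choose $u_j\in U$, using the past and possibly independent randomness. Then let $X_{j+1}=x_i$ with probability $\mu_i(Y_j(X_j,u_j))$. Let $\mathcal F_j$ be generated by the states and controls up to index $j$, and set $\eta_j=X_{j+1}-Y_j(X_j,u_j)$. The following representation is standard \cite{KD}.

\begin{theorem}\label{th:rep}
For every choice of controls,
\begin{equation}\label{eq:noise}
\E[\eta_j\mid\mathcal F_j]=0,\qquad \E[|\eta_j|^2\mid\mathcal F_j]\le C\eps\dt ,
\end{equation}
and, for $n\le n'\le N$,
\[
V(x,t_n)\le\E\Big[\sum_{j=n}^{n'-1}G_j(X_j,u_j)+V(X_{n'},t_{n'})\Big].
\]
Equality holds when each $u_j$ is a minimizer in \eqref{eq:SL}.
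\end{theorem}

\begin{proof}
The point $Y_j(X_j,u_j)$ lies within $M_f\dt$ of a node, and $\dx\min\{\dx,\dt\}=\eps\dt$. So (H$_4$) gives \eqref{eq:noise}. The interpolated term in \eqref{eq:SL} equals $\E[V(X_{j+1},t_{j+1})\mid\mathcal F_j]$, and the rest follows by iteration.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{AM} represents $V$ by deterministic Euler paths. This omits the jumps $\eta_j$, which are the source of the errors found in Section \ref{sec:4}.
\end{remark}

To assign a cost to curves that need not be trajectories, we use the truncated Lagrangian
\[
L(x,t,w)=\max_{|p|\le P}\{-p\cdot w-H(x,t,p)\},\qquad w\in\R^d .
\]
It is convex in $w$ and $(PL_f+L_g)$-Lipschitz in $(x,t)$. By \eqref{eq:HJB},
\begin{equation}\label{eq:Lg}
L(x,t,f(x,t,u))\le g(x,t,u).
\end{equation}

\begin{lemma}\label{lem:L}
For every Lipschitz curve $y$ and $0\le t<t'\le T$,
\begin{equation}\label{eq:curve}
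v(y(t),t)\le\int_t^{t'}L(y(s),s,\dot y(s))\,ds+v(y(t'),t').
\end{equation}
For every $\alpha\in(0,1]$ and every centred random vector $\zeta$,
\begin{equation}\label{eq:smooth}
\E L(x,t,w+\zeta)\le L(x,t,w)+4R(\alpha)\Big(1+\frac{\rho(\alpha)}{\alpha}\E|\zeta|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1. Proof of \eqref{eq:curve}.}
Let $v_\sigma$ be a space-time mollification of $v$ at scale $\sigma$. On $\R^d\times(\sigma,T-\sigma)$ we have $|\nabla v_\sigma|\le P$ and, by Jensen's inequality, $-\partial_tv_\sigma+H(x,t,\nabla v_\sigma)\le C\sigma$. Thus
\[
-\frac{d}{ds}v_\sigma(y(s),s)\le-\nabla v_\sigma\cdot\dot y-H(y,s,\nabla v_\sigma)+C\sigma\le L(y,s,\dot y)+C\sigma .
\]
Integrate and let $\sigma\to0$. The cases $t=0$ and $t'=T$ follow by continuity.

\medskip\noindent
\textbf{Step 2. Second differences of $L$.}
Omit $(x,t)$ and write $\rho=\rho(\alpha)$, $R=R(\alpha)$ and $w_*=\sqrt{\alpha/\rho}$. Let $p+q$ and $p-q$ be maximizers for $L(w+\zeta)$ and $L(w-\zeta)$. Using $p$ as a competitor for $L(w)$ gives
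\[
D_\zeta L(w)\le|q||\zeta|-\delta(|q|).
\]
Suppose that $|\zeta|\le w_*$. If $|q|\le\rho$, the right side is at most $\rho w_*=R$. If $|q|>\rho$, then for every $\rho'\in(\rho,|q|]$,
\[
\delta(|q|)/|q|\ge\delta(\rho')/\rho'>\sqrt{\alpha/\rho'}.
\]
Letting $\rho'\downarrow\rho$ shows that $|q||\zeta|-\delta(|q|)\le0$. So $D_\zeta L(w)\le R$ for all $w$ whenever $|\zeta|\le w_*$. For general $\zeta\ne0$, identity \eqref{eq:sum} with $j=\lceil|\zeta|/w_*\rceil$ yields
\[
D_\zeta L(w)\le j^2R\le2R(1+|\zeta|^2/w_*^2).
\]
Finally, let $\pi$ be a subgradient of $L$ at $w$. From $L(w-\zeta)\ge L(w)-\pi\cdot\zeta$ we get $L(w+\zeta)\le L(w)+\pi\cdot\zeta+2D_\zeta L(w)$. Taking expectations proves \eqref{eq:smooth}.
\end{proof}

The next lemma bounds what the discrete controller can gain by reacting to the jumps.

\begin{lemma}\label{lem:one}
At all nodes and grid times, $v-V\le C(k+\dx+R(\eps))$.
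\end{lemma}

\begin{proof}
\textbf{Step 1. The optimal chain in continuous time.}
Run the chain from $(x,t_n)$ with a minimizing feedback. On $[t_j,t_{j+1})$ let $X(s)$ be the Euler polygon from $X_j$ with control $u_j$, and let $b(s)$ be its velocity. Both are $\mathcal F_j$-measurable. Set $X(T)=X_N$. By Theorem \ref{th:rep} and by \eqref{eq:Lg} on each substep,
\begin{equation}\label{eq:Vlow}
V(x,t_n)\ge\E\Big[\int_{t_n}^TL(X(s),s,b(s))\,ds+\psi(X(T))\Big]-Ck .
\end{equation}
For $s\ge t_n$, let $M(s)$ be the sum of the $\eta_j$ with $n\le j<N$ and $t_{j+1}\le s$. Thus $M$ is constant after $T$, and $X-M$ is Lipschitz with derivative $b$.

\medskip\noindent
\textbf{Step 2. Averaging the future jumps.}
With $\tau=\tau(\eps)$, define
\begin{equation}\label{eq:avg}
y(s)=X(s)-M(s)+\frac1\tau\int_s^{s+\tau}M(s')\,ds' .
\end{equation}
Each realization of $y$ is Lipschitz, $y(T)=X(T)$, and
\[
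\dot y(s)=b(s)+\zeta(s),\qquad \zeta(s)=\frac{M(s+\tau)-M(s)}{\tau}.
\]
Let $s\in[t_j,t_{j+1})$ and $s\le s'\le s+\tau$. Then $M(s')-M(s)$ is a sum of at most $\tau/\dt$ jumps $\eta_i$, all with $i\ge j$. By \eqref{eq:noise},
\begin{equation}\label{eq:three}
\E[\zeta(s)\mid\mathcal F_j]=0,\quad
\E[|\zeta(s)|^2\mid\mathcal F_j]\le\frac{C\eps}{\tau},\quad
\E[|y(s)-X(s)|\mid\mathcal F_j]\le C\sqrt{\eps\tau}.
\end{equation}

\medskip\noindent
\textbf{Step 3. Comparison of the costs.}
Apply \eqref{eq:curve} to each realization of $y$. The Lipschitz continuity of $v$ and $L$ in $x$ gives
\[
v(x,t_n)\le\E\Big[\int_{t_n}^TL(X(s),s,b(s)+\zeta(s))\,ds+\psi(X(T))\Big]+C\sqrt{\eps\tau}.
\]
Now use \eqref{eq:smooth} conditionally on $\mathcal F_j$. Since $\tau\ge\rho(\eps)$, it removes $\zeta(s)$ from the integral at the price $CR(\eps)$. We conclude by \eqref{eq:Vlow}, \eqref{eq:tau} and $\sqrt{\eps\dt}\le\dx$.
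\end{proof}

For the opposite inequality we need a substitute for semiconcavity.

\begin{lemma}\label{lem:sc}
Let $\alpha\in(0,1]$, $\tau=\tau(\alpha)$ and $t+\tau\le T$. If $\xi$ is centred and $\E|\xi|^2\le K\alpha\tau$, then
\[
\E\,v(x+\xi,t)\le v(x,t)+C_K\,\tau\sqrt{\alpha\tau}.
\]
\end{lemma}

\begin{proof}
Let $y$ be the trajectory from $(x,t)$ of a deterministic control $u$. Apply \eqref{eq:curve} on $[t,t+\tau]$ to the curve $y(s)+(1-\frac{s-t}{\tau})\xi$. It stays within $|\xi|$ of $y$, ends at $y(t+\tau)$, and has velocity $\dot y-\xi/\tau$. By \eqref{eq:smooth} and \eqref{eq:Lg},
\[
\E\,v(x+\xi,t)\le\int_t^{t+\tau}g(y,s,u)\,ds+v(y(t+\tau),t+\tau)+C\tau\,\E|\xi|+4\tau(1+K)R(\alpha).
\]
Take the infimum over $u$, and use the DPP and \eqref{eq:tau}.
\end{proof}

\begin{lemma}\label{lem:two}
At all nodes and grid times, $V-v\le C(\beta+R(\alpha)+\sqrt{\alpha\dt})$, where
\begin{itemize}
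\item[(i)] $(\alpha,\beta)=(h,\dt)$ in general;
\item[(ii)] $(\alpha,\beta)=(\eps,\dt)$ under {\rm(H$_5$)};
\item[(iii)] $(\alpha,\beta)=(\eps,k+\dt^2)$ under {\rm(H$_6$)}.
\end{itemize}
\end{lemma}

\begin{proof}
Set $\tau=\tau(\alpha)$ and $\Theta=\beta+\sqrt{\alpha\tau}$. Fix a node $x$ and a block $[t_n,t_{n'}]$ of length $\sigma\in(0,2\tau]$. By the DPP there is a control $u$, with trajectory $y$ from $(x,t_n)$, such that
\begin{equation}\label{eq:nearopt}
\int_{t_n}^{t_{n'}}g(y,s,u)\,ds+v(y_{n'},t_{n'})\le v(x,t_n)+\sigma\beta,\qquad y_j:=y(t_j).
\end{equation}

\medskip\noindent
\textbf{Step 1. Choice of the discrete controls.}
We choose independent controls $u_j$, deterministic in cases (ii) and (iii), such that
\begin{equation}\label{eq:cons}
\begin{aligned}
|\E Y_j(y_j,u_j)-y_{j+1}|&\le C\beta\dt,\\
\E G_j(y_j,u_j)&\le\int_{t_j}^{t_{j+1}}g(y,s,u)\,ds+C\beta\dt .
\end{aligned}
\end{equation}
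In case (i), take $u_j=u(s_j)$ with $s_j$ uniformly distributed in $[t_j,t_{j+1}]$. In case (ii), (H$_5$) provides $u_j$ such that $f(y_j,t_j,u_j)$ is the mean of $f(y_j,t_j,u(\cdot))$ over the step and $g(y_j,t_j,u_j)$ is at most the mean of $g(y_j,t_j,u(\cdot))$. In both cases \eqref{eq:cons} follows from Lipschitz continuity in $(x,t)$.

In case (iii), convexity guarantees an optimal control on $[t_n,T]$, and we take it as $u$. The nonsmooth maximum principle with free endpoint \cite[Chapter 5]{Cl} gives an absolutely continuous $p$ with $|p(T)|\le L_\psi$ and $|\dot p|\le L_f|p|+L_g$, such that $u(s)$ minimizes $p(s)\cdot f(y(s),s,\cdot)+g(y(s),s,\cdot)$ over $U$ for almost every $s$. By (H$_6$), this minimizer is Lipschitz in $(y,s,p)$ for bounded $p$. Hence $u$ is $C$-Lipschitz.

Let $u_j$ be the mean of $u$ over $[t_j,t_{j+1}]$, and let $\tilde y$ be the trajectory from $(y_j,t_j)$ with constant control $u_j$. On this step $|u-u_j|\le C\dt$ and $|\tilde y-y|\le C\dt^2$. Therefore
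\begin{align*}
f(\tilde y,s,u_j)-f(y,s,u)&=B(y_j,t_j)(u_j-u)+O(\dt^2),\\
g(\tilde y,s,u_j)-g(y,s,u)&=\nabla_ug(y_j,t_j,u_j)\cdot(u_j-u)+O(\dt^2).
\end{align*}
The leading terms integrate to zero. The Euler substeps add an error $O(k\dt)$, so \eqref{eq:cons} holds.

\medskip\noindent
\textbf{Step 2. One block.}
Run the chain from $(x,t_n)$ with these controls. Set $Z_j=X_j-y_j$ and
\[
\tilde\eta_j=\eta_j+Y_j(y_j,u_j)-\E Y_j(y_j,u_j).
\]
The $\tilde\eta_j$ are martingale differences with $\E|\tilde\eta_j|^2\le C\alpha\dt$. In case (i) this uses $\eps\dt+\dt^2\le2h\dt$. The maps $x\mapsto Y_j(x,u)-x$ and $x\mapsto G_j(x,u)$ are $C\dt$-Lipschitz. Hence
\[
|Z_{j+1}-Z_j-\tilde\eta_j|\le C\dt\,(|Z_j|+\beta),\qquad Z_n=0 .
\]
The discrete Gronwall lemma gives $\E|Z_j|\le C\Theta$. The centred vector $\xi=\sum_{j=n}^{n'-1}\tilde\eta_j$ then satisfies
\[
\E|\xi|^2\le C\alpha\tau,\qquad \E|Z_{n'}-\xi|\le C\sigma\Theta .
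\]
Write $\mathcal E_j=\sup_i(V-v)(x_i,t_j)$. Combining Theorem \ref{th:rep}, \eqref{eq:cons} and \eqref{eq:nearopt}, we obtain
\begin{equation}\label{eq:block}
(V-v)(x,t_n)\le\mathcal E_{n'}+C\sigma\Theta+\big[\E\,v(y_{n'}+\xi,t_{n'})-v(y_{n'},t_{n'})\big].
\end{equation}

\medskip\noindent
\textbf{Step 3. Summation.}
The bracket in \eqref{eq:block} is always at most $P\,\E|\xi|\le C\Theta$. If $t_{n'}+\tau\le T$, it is at most $C\tau\Theta$ by Lemma \ref{lem:sc}. When $T-t_n<2\tau$, use a single block. Otherwise split $[t_n,T]$ into at most $T/\tau$ blocks of length $\tau$, followed by one of length in $[\tau,2\tau)$. The better bound applies to all blocks but the last. Since $\mathcal E_N=0$, we get $\mathcal E_n\le C\Theta$, and \eqref{eq:tau} completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Assume {\rm(H$_1$)--(H$_4$)} and let $R$ be given by \eqref{eq:R}. For all $\dt,\dx\le1$ and $m\ge1$,
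\begin{align}
\|v-V\|_\infty&\le C\,R(\max\{\dt,\dx\}),\label{eq:m1}\\
\|v-V\|_\infty&\le C\,\big(\dt+R(\eps)\big)&&\text{under {\rm(H$_5$)}},\label{eq:m2}\\
\|v-V\|_\infty&\le C\,\big(\dt/m+\dt^2+R(\eps)\big)&&\text{under {\rm(H$_6$)}},\label{eq:m3}
\end{align}
where $\eps=\min\{\dx,\dx^2/\dt\}$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:one} and \ref{lem:two}. For \eqref{eq:m1}, use $R(\eps)\le R(h)$ and $h\le CR(h)$. For the other two bounds it remains to absorb the term $\dx$. If $\dt\le\dx$, then $\dx=\eps$. Otherwise $\dx=(\dt^2)^{1/4}(\eps^{2/3})^{3/4}$. In both cases \eqref{eq:range} gives $\dx\le\dt^2+\eps^{2/3}\le\dt^2+CR(\eps)$.
\end{proof}

Inserting $R(\alpha)\le C\alpha^{2/3}$ gives the following orders.

\begin{corollary}\label{cor}
Assume {\rm(H$_1$)--(H$_4$)} and let $H$ be uniformly convex on $\{|p|\le P\}$.
\begin{itemize}
\item[(a)] If $m=1$ and $\dt=O(\dx)$, then $\|v-V\|_\infty\le C\dx^{2/3}$.
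\item[(b)] If {\rm(H$_5$)} holds, $m=1$ and $\dt\asymp\dx^{4/5}$, then $\|v-V\|_\infty\le C\dx^{4/5}$.
\item[(c)] If {\rm(H$_6$)} holds, $\dt\asymp\sqrt{\dx}$ and $m\asymp1/\sqrt{\dx}$, then
\[
\|v-V\|_\infty\le C\dx .
\]
\end{itemize}
\end{corollary}

The scheme in (c) is monotone. For each node and control value it takes $O(1/\dx)$ Euler steps in total, like the classical scheme with $\dt=\dx$, but only $O(\dx^{-1/2})$ interpolations. Its error has the same order as the worst-case error of interpolating a Lipschitz function once.

\begin{remark}
Lemmas \ref{lem:one} and \ref{lem:two} also apply to $dX=f\,ds+\sqrt\eps\,dW$, with $W$ a Brownian motion. Take $M=\sqrt\eps\,W$ stopped at $T$ and $\tau=\rho(\eps)$, and use the control $u$ itself on each block. So, under (H$_1$)--(H$_3$), the vanishing viscosity error is at most $CR(\eps)$.
\end{remark}

\section{Lower bounds and test problems}\label{sec:4}

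All statements in this section are proved analytically. We use the grid $\dx\,\mathbb Z^d$ and write $\nu=\dt/\dx$. For multilinear interpolation and $m=1$, the components of the jump $\eta$ from a node are independent and
\begin{equation}\label{eq:var}
\E\eta_l^2=\dx^2\chi(\nu f_l),\qquad\chi(s)=\{s\}(1-\{s\}),
\end{equation}
where $\{s\}$ is the fractional part. The function $\chi$ is $1$-Lipschitz.

Consider problems of the form
\[
f=a(x,t)+f_0(u),\qquad g=g_0(u)+\ell(x,t).
\]
Here $H$ differs from $H_0(p)=\max_u\{-f_0(u)\cdot p-g_0(u)\}$ by a function affine in $p$. So the rate function depends only on $H_0$ and $P$, and we write it as $R_P$.

\begin{theorem}\label{th:low}
Let $f=a+f_0$ satisfy {\rm(H$_1$)} and let $g_0$ be continuous. Use multilinear interpolation, $m=1$ and a fixed $\nu$. Assume that, at some point $x_0$,
\begin{equation}\label{eq:nonres}
\nu f_l(x_0,0,u)\notin\mathbb Z\qquad\text{for all }u\in U,\ l=1,\dots,d .
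\end{equation}
Given $0<P<P'$, there are $c,K>0$ with the following property. For every small $\dx$ there are $K$-Lipschitz costs $\ell$ and $\psi$ such that $v$ is $P'$-Lipschitz in $x$ and
\[
\|v-V\|_\infty\ge c\,R_P(\dx).
\]
\end{theorem}

Condition \eqref{eq:nonres} can be arranged for any $f_0$ and $g_0$ by adding a constant drift and taking $\nu$ small. This does not change $R_P$.

\begin{proof}
\textbf{Step 1. The costs.}
Let $\rho=\rho(\dx)$ and $R=R_P(\dx)$. By compactness there are $p_0$ and a unit vector $e$ with $|p_0\pm\rho e|\le P$ and $D_{\rho e}H_0(p_0)\le R$. Let $u_0$ be a maximizer in $H_0(p_0)$. The function
\[
\phi(s)=H_0(p_0+se)-H_0(p_0)+s\,e\cdot f_0(u_0)
\]
is convex and nonnegative, with $\phi(0)=0$ and $\phi(\pm\rho)\le2R$. Put
\[
\gamma(u)=g_0(u)+p_0\cdot f_0(u)+H_0(p_0),
\]
so that $\gamma\ge0=\gamma(u_0)$. For $\theta\in(0,1]$ and $|s|\le\theta\rho$,
\begin{equation}\label{eq:gam}
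\gamma(u)+s\,e\cdot(f_0(u)-f_0(u_0))\ge-\phi(s)\ge-2\theta R .
\end{equation}
Let $y$ be the trajectory from $(x_0,0)$ with constant control $u_0$, and define
\[
\ell=\kappa|x-y(t)|-p_0\cdot a(x,t)+H_0(p_0),\qquad \psi=p_0\cdot x+\kappa|x-y(T)| .
\]
Interpolation reproduces affine functions. Hence $\tilde v=v-p_0\cdot x$ and $\tilde V=V-p_0\cdot x$ are the exact and discrete values for the running cost $\tilde g=\gamma(u)+\kappa|x-y(t)|$ and the final cost $\kappa|x-y(T)|$. In particular, $\tilde v(x_0,0)=0$ and $\tilde v$ is $C\kappa$-Lipschitz in $x$. Fix $\kappa>0$ with $P+C\kappa\le P'$.

\medskip\noindent
\textbf{Step 2. A discrete subsolution.}
Take $\theta$ with $\theta P\max\{1,2L_f\}\le\kappa$, and set $r=\sqrt\theta R$. Let $F$ be the even convex function with $F(0)=0$ and
\[
F'(z)=\theta\rho\min\{z/(2r),1\},\qquad z\ge0 .
\]
Then $0\le F(z)\le\kappa|z|$. Consider one step from $(x,t_n)$ with any control $u$. It changes $z=e\cdot(x-y(t_n))$ by a random amount $\zeta$ with $|\zeta|\le C\dx$ and
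\[
\big|\E\zeta-\dt\,e\cdot(f_0(u)-f_0(u_0))\big|\le\dt\,\big(L_f|x-y(t_n)|+C\dt\big).
\]
By \eqref{eq:range}, $\dx=o(R)$. So for small $\dx$, \eqref{eq:gam} gives
\begin{equation}\label{eq:step}
\dt\,\tilde g+\E F(z+\zeta)-F(z)\ge\dt\Big(\frac\kappa2|x-y(t_n)|-3\theta R\Big)+Q,
\end{equation}
where $Q=\E[F(z+\zeta)-F(z)-F'(z)\zeta]\ge0$.

By \eqref{eq:var}, \eqref{eq:nonres} and continuity, there is $\sigma\in(0,T)$ such that $\E\zeta^2\ge c\dx\dt$ whenever $t_n\le\sigma$ and $|x-y(t_n)|\le r$. Here $\sigma$ and $c$ do not depend on $\theta$ or on the small $\dx$. At such points $|z+\zeta|\le2r$, so
\[
Q=\frac{\theta\rho}{4r}\E\zeta^2\ge c\,\frac{\theta R^2}{r}\dt=c\,r\dt .
\]
Thus the right side of \eqref{eq:step} is at least $(c_1\sqrt\theta-3\theta)R\dt$ at every node if $t_n\le\sigma$. It is at least $-3\theta R\dt$ at all times.

\medskip\noindent
\textbf{Step 3. Conclusion.}
Summing along the optimal chain gives $\tilde V(x,0)\ge(c_1\sigma\sqrt\theta-3T\theta)R$ at every node. Fix $\theta$ so small that the coefficient is positive. At the node nearest to $x_0$ we have $\tilde v(x,0)\le C\dx=o(R)$, which proves the claim.
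\end{proof}

For these systems the worst-case order therefore never exceeds $2/3$. The rate $\sqrt{\dx}$ is improved if $H_0$ is strictly convex on the closed ball of admissible gradients. It is not improved if $H_0$ is affine on a segment inside that ball.

\begin{remark}
If $e\cdot f_0\equiv0$ for a unit vector $e$, the proof works with $p_0=0$ and $\rho=P$. The costs are then independent of $\dx$, and \eqref{eq:nonres} is needed for only one $l$ with $e_l\ne0$. So the order $1/2$ is attained by fixed Lipschitz costs for the double integrator and for the dynamics $(u,x_1^2)$ of \cite[Test 2]{AM}, with the drift truncated far away.
\end{remark}

\paragraph{Test 1.}
This fixed problem has a $C^1$ value function, and its error is large on an open set. Let $d=T=1$, $U=[-2,2]$, $z=x-t/2$ and
\[
f=u,\qquad g=\tfrac12(u-\tfrac12)^2+\ell(z),\qquad \ell(z)=\min\{|z|,1\}.
\]
Set $\Phi(z)=\int_0^{|z|}\sqrt{2\ell(s)}\,ds$ and $\psi(x)=\Phi(x-\frac12)$. Then $v=\Phi(z)$ is a classical solution of \eqref{eq:HJB}. Hypotheses (H$_1$)--(H$_6$) hold, and $\delta(\rho)=\rho^2/2$ with $P=\sqrt2$.

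\begin{theorem}\label{th:test}
In Test 1 use linear interpolation and any $m\ge1$. Let $\nu\le1$ or let $\nu$ be an odd integer, and assume $h\le2^{-6}\sqrt{\dx}$. At all nodes with $|z|\le1$,
\[
(V-v)(x,t_n)\ge\big(2^{-10}(1-t_n)-\sqrt{2|z|}\big)\,\eps^{2/3}-2k .
\]
\end{theorem}

\begin{proof}
Put $r=\eps^{2/3}$ and $\theta=1/32$. The assumption on $h$ is equivalent to $h\le\sqrt r/256$, and it implies $\dx\le r/16$. Let $F$ be the even convex function with $F(0)=0$ and
\[
F'(z)=\max\Big\{\theta\sqrt r\,\min\{z/r,1\},\ \sqrt{2(\ell(z)-r)^+}\Big\},\qquad z\ge0 .
\]
Then $F\le\Phi$ everywhere, $\Phi-F\le r\sqrt{2|z|}$ for $|z|\le1$, and $F''=\theta/\sqrt r$ on $(-r,r)$. For a control $u$, put $w=u-\frac12$ and $S(z)=\frac12w^2+wF'(z)+\ell(z)$. Completing squares gives
\[
S\ge\ell-\tfrac12(F')^2\ge r/8\quad\text{if }|z|\ge r/4,\qquad
S\ge\tfrac14w^2-\theta^2r\quad\text{if }|z|<r/4 .
\]
The quadrature error in $G_n$ is at most $2k\dt$. With $z'=z+w\dt$ we thus have
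\[
G_n+\E F(z'+\eta)-F(z)\ge\int_0^{\dt}S(z+sw)\,ds+Q-2k\dt,
\]
where $Q=\E F(z'+\eta)-F(z')\ge0$. We claim that the integral plus $Q$ is at least $\theta^2r\dt$.

If $|w|\ge\dx/(8h)$, then $w^2/4\ge\eps/(256h)\ge r$, so $S\ge r/8$ everywhere and the claim holds. It also holds if the segment from $z$ to $z'$ avoids $(-r/4,r/4)$. In the remaining case $|z'|+|\eta|\le r/4+2\dx<r$. Moreover,
\[
\chi(\nu u)\ge\chi(\nu/2)-\nu|w|\ge\tfrac18\min\{1,\nu\},
\]
so $\E\eta^2\ge\eps\dt/8$. Hence $Q\ge\theta r\dt/16=2\theta^2r\dt$, while $S\ge-\theta^2r$. This proves the claim.

By backward induction, $V\ge F(z)+(\theta^2r-2k)(1-t_n)$, and the result follows.
\end{proof}

For $\dt=\dx$ and $m=1$, the error is thus of exact order $\dx^{2/3}$ on an open set. Local $L^1$ norms do no better than the maximum norm. For the Courant numbers of the theorem and $k=O(\dx)$, a linear bound requires $\dt\ge c\sqrt{\dx}$.

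The other two terms in \eqref{eq:m3} are also attained. For $f=u$, $g=u^2/2+x$, $\psi=0$ and the same $U$ and $T$, the function $V$ is affine in $x$. A direct computation gives $(V-v)(0,0)=k/4-k^2/8+\dt^2/24$.

\begin{remark}
Test 1 can be placed in the setting of \cite{AM}. Multiply $f$ by a Lipschitz cutoff equal to $1$ on $[-6,6]$ and $0$ outside $[-7,7]$, and truncate $\psi$ outside $[-6,6]$. Then $[-8,8]$ is invariant, and for $\dt=\dx$ the values at $(0,0)$ are unchanged. Any discount factor can be introduced as in Section \ref{sec:2}. The optimal controls are uniformly Lipschitz by Step 1 of Lemma \ref{lem:two}, so they have $M_u=O(\dt)$. Yet the error is at least $c\dx^{2/3}$.
\end{remark}

\paragraph{Test 2.}
We finish with a stationary problem. Let $\Gamma\subset\R^d$ be closed with bounded complement, and let $\ell$ be Lipschitz on $\R^d$ with $0<\ell_0\le\ell\le\ell_1$. Define $v(x)$ as the minimum of $\int\ell(y)|\dot y|\,ds$ over curves from $x$ to $\Gamma$. It solves $|\nabla v|=\ell$ outside $\Gamma$, with $v=0$ on $\Gamma$.

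Write $h=\dx$, and let $\Gamma_h$ be the set of nodes within $\sqrt d\,h$ of $\Gamma$. The fast marching solution vanishes on $\Gamma_h$ and elsewhere satisfies
\begin{equation}\label{eq:fm}
V(x)=\min_{|u|_1=1}\Big\{h\,\ell(x)|u|+\sum_{l=1}^d|u_l|\,V\big(x+h\operatorname{sgn}(u_l)e_l\big)\Big\},
\end{equation}
where $|u|_1=\sum_l|u_l|$. We use two facts from \cite{Ts}. This system has a unique solution, which is the minimal expected cost for the associated chain to reach $\Gamma_h$. Also, a minimizer in \eqref{eq:fm} gives positive weight only to nodes where $V$ is smaller than $V(x)$.

\begin{theorem}\label{th:fm}
For small $h$, the solution of \eqref{eq:fm} satisfies $\|v-V\|_\infty\le Ch^{2/3}$, with $C$ depending only on $d$, $\ell$ and $\Gamma$. For $d=2$ there are fixed $\Gamma$ and $\ell$ such that $\|v-V\|_\infty\ge ch^{2/3}$ for all small $h$.
\end{theorem}

\begin{proof}
Give each step the duration $h$. The chain then has mean velocity $u$ and centred jumps of size $O(h)$. Set $r=h^{2/3}$, and let $\tau\asymp h^{1/3}$ be a multiple of $h$, so that $\sqrt{h\tau}\asymp h/\tau\asymp r$. Moving along grid lines shows that $0\le V\le C\operatorname{dist}(\cdot,\Gamma)$.

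With $L(x,w)=\ell(x)|w|$, the analogue of \eqref{eq:curve} holds by the definition of $v$. In place of \eqref{eq:smooth} we have, for $|w|_1=1$ and all $z,\zeta$,
\begin{equation}\label{eq:Leik}
L(x+z,w+\zeta)\le L(x,w)+\ell(x)\frac{w}{|w|}\cdot\zeta+C(|z|+|\zeta|^2).
\end{equation}

\medskip\noindent
\textbf{Step 1. Bound on $v-V$.}
Stop the optimal chain from $x$ at the time $S$ when it reaches $\Gamma_h$. Each unit of time costs at least $\ell_0/\sqrt d$, so $\E S\le C$. Define $y$ by \eqref{eq:avg}, with $M$ constant after $S$. Then $y(S)\in\Gamma_h$, so $v(y(S))\le Ch$. For $s\in[t_j,t_{j+1})$, the event $\{s<S\}$ belongs to $\mathcal F_j$. Hence \eqref{eq:three} and \eqref{eq:Leik} give
\[
v(x)\le\E\int_0^SL(y,\dot y)\,ds+Cr\le V(x)+Cr(1+\E S)\le V(x)+Cr .
\]

\medskip\noindent
\textbf{Step 2. Bound on $V-v$.}
Let the maximum $A$ of $V-(1+Kr)v$ be attained at the node $x$. We fix $K$ below and assume $Kr\le1$. Parametrize a minimizing curve $y$ from $x$ on $[0,S_0]$, with $|\dot y|_1=1$. Run the chain with $u_j=\dot y(s_j)$, where the $s_j$ are independent and uniform in $[t_j,t_{j+1}]$. Then $X_j-y(t_j)$ is centred, with second moment at most $Cht_j$. The inequality $\le$ in \eqref{eq:fm} also holds on $\Gamma_h$, so the chain need not be stopped. For $t_j\le\min\{S_0,2\tau\}$ we obtain
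\begin{equation}\label{eq:fmblock}
V(x)\le v(x)-v(y(t_j))+\E V(X_j)+C\tau r .
\end{equation}

Suppose that $S_0\ge2\tau$ and take $t_j=\tau$. Deforming $y$ on $[\tau,2\tau]$ as in Lemma \ref{lem:sc} and using \eqref{eq:Leik}, we get $\E v(X_j)\le v(y(\tau))+C\tau r$. Inserting $V\le A+(1+Kr)v$ into \eqref{eq:fmblock} gives
\[
A\le A-Kr\,\big(v(x)-v(y(\tau))\big)+C\tau r .
\]
Since $v(x)-v(y(\tau))\ge\ell_0\tau/\sqrt d$, this is impossible for large $K$.

Thus $S_0<2\tau$. Take $j=\lfloor S_0/h\rfloor$ in \eqref{eq:fmblock}. Then $\E V(X_j)\le C\,\E\operatorname{dist}(X_j,\Gamma)\le Cr$, so $A\le Cr$. As $v$ is bounded, $V-v\le Cr$ everywhere.

\medskip\noindent
\textbf{Step 3. Sharpness.}
In the plane, put $s=(x_1+x_2)/\sqrt2$ and $z=(x_1-x_2)/\sqrt2$. Take
\[
\Gamma=\{0\}\cup\{|x|\ge10\},\qquad \ell=1+\min\{|z|,1\}.
\]
Let $\theta=1/8$, and let $F$ be even with $F(0)=0$ and $F'(z)=\theta\sqrt r\min\{z/(2r),1\}$ for $z\ge0$. The convex function $W=(1+\theta^2r/2)s+F(z)$ satisfies $|\nabla W|\le1+\theta^2r$. We claim that, for every step from $x$ to a random neighbour $X'$,
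\begin{equation}\label{eq:fmsub}
h\,\ell(x)|u|+\E W(X')-W(x)\ge0 .
\end{equation}
If $|z|\ge r$, this follows from convexity and $\ell\ge|\nabla W|$. If $|z|<r$, the running cost and the first order term together are at least $-\theta^2rh$. Each step changes $z$ by $\pm h/\sqrt2$, so the second order term equals $F''h^2/4=\theta rh/8=\theta^2rh$. This proves \eqref{eq:fmsub}.

Take a node $x$ with $z=0$ and $1\le s\le2$, so that $v(x)=s$. On the annulus $4\le|x|\le6$ we have $v\ge4$. By Steps 1 and 2, $V(x)<3$, while $V\ge3$ on the annulus. Since $V$ decreases along the optimal chain, that chain ends within $\sqrt2h$ of the origin. Summing \eqref{eq:fmsub} along it gives
\[
V(x)\ge W(x)-Ch\ge v(x)+\tfrac1{128}h^{2/3}-Ch .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:5}

For Lipschitz data, the accuracy of the classical SL scheme is governed by the convexity of the Hamiltonian. With $\dt$ proportional to $\dx$, our bound has order between $1/2$ and $2/3$, and Theorem \ref{th:low} shows that it is sharp for additive, non-resonant systems. The linear bound sought in \cite{AM} fails for that scheme. It holds under (H$_6$) and uniform convexity once interpolation is performed only at intervals of length $\sqrt{\dx}$.

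Two questions remain. When the modulus of convexity varies with $(x,t)$, Theorem \ref{th:main} uses its least favourable value, and we have not shown that this is sharp. We also do not know whether some monotone scheme of comparable cost has first order for underactuated systems with Lipschitz data. Under (H$_6$) alone, \eqref{eq:m3} gives order $4/5$, with $\dt\asymp\dx^{2/5}$ and $m\asymp1/\dt$.

\end{document}
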